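\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\bT}{\boldsymbol{\Theta}}
\newcommand{\bL}{\boldsymbol{\Lambda}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}

\title{The Cost of Realignment in Similarity Learning for Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
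\maketitle

\begin{abstract}
Similarities based on dynamic time warping (DTW) can be adapted to a classification task by learning a matrix that weighs the features.
The method of Nicolae, Gaussier, Habrard and Sebban does this by convex optimization, provided that the alignments are held fixed.
In this paper, we determine what it costs to let the alignments follow the learned matrix.
For series of length $T$ in any fixed dimension $d\ge7$, the answer is time $T^{\Theta(d^2\log T)}$, under the Exponential Time Hypothesis.
The lower bound holds at constant accuracy, with constantly many examples and landmarks, and even when some matrix classifies every example with constant margin.
At high accuracy, it holds with one example and one landmark, for each of three natural normalizations of DTW.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Comparing two multivariate time series involves two choices: which time moments to match, and how to weigh the features of the matched moments.
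Dynamic time warping (DTW) makes the first choice optimally once the second is known.
Metric learning addresses the second.
The two are coupled, since new weights may lead to a new optimal alignment.

Nicolae, Gaussier, Habrard and Sebban~\cite{slts} introduced a bilinear DTW similarity, parameterized by a $d\times d$ matrix $\M$, and a method, SLTS, for learning $\M$ from labels.
Their definition allows the alignment to be computed under $\M$.
Their convexity and stability arguments use a similarity that is linear in $\M$, which is the case when the alignments are computed beforehand and then frozen.
A natural improvement is to minimize the same objective with every pair of series aligned under the matrix being learned.
We call this \emph{realignment}.
The number of features is often small (between 6 and 22 in their experiments), so one may hope for an algorithm that is polynomial in the length $T$ when $d$ is fixed, at least for approximate solutions.

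We show that this improvement is impossible under the Exponential Time Hypothesis (ETH).
For every fixed $d\ge7$, it takes time $T^{\Omega(d^2\log T)}$ to distinguish samples that some matrix fits perfectly, with margin $1/200$, from samples on which the objective is always at least $1/(40d)$.
An algorithm with exponent $O(d^2\log T)$ shows that both factors are right.
The proof exploits a specific feature of the similarity of~\cite{slts}: the score is divided by the length of the alignment \emph{after} the alignment is chosen.
Changing the normalization makes coarse approximation easy, but we prove that accurate optimization remains just as hard, even for a single pair of series.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setting} defines the problem.
The main lower bound is proved in Section~\ref{sec:lower}.
Section~\ref{sec:tight} gives the matching algorithm and treats the other normalizations.

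\section{Related Work}
\label{sec:related}

We recall here the work closest to ours and the hypothesis we rely on.
Vectors and matrices are set in bold, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\e_1,\e_2,\dots$ is the standard basis.
Logarithms are binary.

\textbf{Metric learning for time series.}
SLTS builds on the $(\epsilon,\gamma,\tau)$-good similarities of Balcan, Blum and Srebro~\cite{bbs} and on their optimization for feature vectors~\cite{bhs}.
The dependence of the alignment on the metric is a known obstacle~\cite{hh}.
It can be handled by supplying true alignments as training data~\cite{glab}.
Without them, methods that optimize an alignment together with a feature map use alternating or gradient steps~\cite{ctw,gi}, with no guarantee of global optimality.

\textbf{Complexity of DTW.}
Computing one DTW distance needs nearly quadratic time under the Strong ETH~\cite{abv,bk}.
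Averaging under DTW is NP-hard when the number of series grows~\cite{bfn}.
In fixed dimension, Bringmann et al.~\cite{translation} minimize DTW over all translations in polynomial time for the $L_1$ norm, and they give an approximation scheme in the Euclidean plane.
We know of no earlier superpolynomial lower bound for learning a DTW metric in fixed dimension.

\textbf{Parametric shortest paths.}
When the edge weights of an $N$-vertex acyclic graph depend linearly on one parameter, the optimal path changes $N^{O(\log N)}$ times~\cite{gusfield}.
This is attained~\cite{carstensen,ms}, even in planar graphs~\cite{gr}.
For $p$ parameters, Chillara, Gajjar and Raja obtained the tight count $N^{\Theta(p\log N)}$, as reported in~\cite[Section~2]{mw}.
These results count paths, so they limit only the algorithms that enumerate them.
They are nevertheless the source of several ideas below.
Lemma~\ref{lem:chain} follows Mulmuley and Shah~\cite{ms} in reading the digits of a parameter with a small register and quadratic weights.
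The links in Lemma~\ref{lem:assign} play the role of the planar linking gadget of Gajjar and Radhakrishnan~\cite{gr}.
Our upper bound adapts the halving argument behind these counts, in the manner of Megiddo~\cite{megiddo}. The contribution of this paper lies in the lower bounds.

\paragraph*{The Exponential Time Hypothesis}
ETH asserts that 3-SAT requires time exponential in the number of variables.
We only use the following consequence~\cite{ipz}: there is $s_*>0$ such that 3-colorability of graphs with $v$ vertices cannot be decided in time $O(2^{s_*v})$.

\section{Similarity Learning with Realignment}
\label{sec:setting}

This section recalls the similarity and the objective of~\cite{slts}, making the dependence of the alignment on $\M$ explicit.
A time series $\A=(\ba_1,\dots,\ba_{t_\A})$ is a sequence of unit vectors of $\mathbb R^d$, called frames.
Inputs are rational, and $T\ge2$ is the largest length of a series in the input.
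Exponents on frames or groups of frames denote repetition.

\subsection{Bilinear Similarity under Its Own Alignment}

A warping path $\pi$ is a sequence of cells from $(1,1)$ to $(t_\A,t_\B)$ with moves $(1,0)$, $(0,1)$ and $(1,1)$.
We call $(0,1)$ a \emph{$\B$-move}, and we say that the cell $(i,j)$ lies in \emph{row} $j$.
The length $|\pi|$ is the number of cells. The \emph{score} of $\pi$ is
\[
\sum_{(i,j)\in\pi}\ba_i^T\M\bb_j=\langle\M,\bS_\pi\rangle,
\qquad\text{where}\quad \bS_\pi=\sum_{(i,j)\in\pi}\ba_i\bb_j^T .
\]
DTW selects a path $\pi$ of maximum score, and the similarity is
\[
K_\M(\A,\B)=\langle\M,\bS_\pi\rangle/|\pi| .
\]
For definiteness, ties are broken in favor of longer paths. The lower bounds hold for any rule.

\subsection{The Learning Problem}

Given examples $(\A_i,l_i)_{i\le m}$ and landmarks $(\B_j,l'_j)_{j\le n}$ with labels $\pm1$, a margin $\gamma>0$ and a weight $\lambda>0$, the task is to minimize
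\begin{equation}\label{eq:obj}
\mathcal R(\M)=\frac1m\sum_{i=1}^m\Big[1-\frac1{n\gamma}\sum_{j=1}^n l_il'_jK_\M(\A_i,\B_j)\Big]_++\lambda\|\M\|^2
\end{equation}
over $\M\in\mathbb R^{d\times d}$, where $[x]_+=\max(x,0)$.
This is Problem~(3) of~\cite{slts}.
For a given $\M$, the objective can be evaluated in polynomial time.

\section{Lower Bound at Constant Accuracy}
\label{sec:lower}

In this section, we reduce 3-colorability to Problem~\eqref{eq:obj}.
Fix $d\ge7$ and $\lambda$, let $h=d-6$, and consider a graph with $h^2k^2$ vertices.
A coloring will be stored in an $h\times h$ block of $\M$, with $k^2$ vertices per entry, and checked by series of length $2^{O(k)}$.
The lemmas are proved in the appendix.

A quantity is \emph{moderate} if its absolute value is at most $2^{O(k^2)}$, where the constant may depend on $d$ and $\lambda$.
For a small parameter $\eta$, the notation $O(\eta^j)$ hides a moderate factor that does not depend on $\eta$.
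Small parameters are chosen one after the other, each as the inverse of a moderate power of two.

We start with an integer problem in which only consecutive variables interact.

\begin{definition}[Chain]
A chain consists of nonempty sets $D_1,\dots,D_L\subseteq\{-H,\dots,H\}$ and an energy
\[
E(\bT,\br)=\kappa\|\bT\|^2-2\sum_{t=1}^Lw_tr_t\Theta_{a_tb_t}+\sum_{t=1}^Lq_tr_t^2-2\sum_{t=1}^{L-1}c_tr_tr_{t+1},
\qquad\bT\in\mathbb R^{h\times h},
\]
with integer coefficients, $\kappa\ge1$ and $c_t\ge0$.
We write $D^0=\{-H,\dots,H\}^L$ and $D^1=\prod_tD_t$.
\end{definition}

\begin{lemma}[Encoding colorings]\label{lem:chain}
In time $2^{O(k)}$ one can construct a chain with moderate coefficients, $L=2h^44^k$ and $H=2k^236^k$, such that:
\begin{enumerate}
\item[(a)] $E(\bT,\br)\ge0$ for all $\bT$ and all $\br\in D^0$;
\item[(b)] if the graph is 3-colorable, then $E(\bT,\br)=0$ for some $\br\in D^1$ and some $\bT$ with $\|\bT\|\le1$;
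\item[(c)] otherwise, $\min_{D^1}E(\bT,\cdot)\ge\min_{D^0}E(\bT,\cdot)+1$ for every $\bT$.
\end{enumerate}
\end{lemma}

Next, we express both minima as monotone matchings of a list of \emph{probes} into a list of \emph{targets}.
Below, $\phi$ always ranges over nondecreasing maps from probe indices to target indices.

\begin{lemma}[From chains to matchings]\label{lem:assign}
For this chain and any moderate $\rho\ge1$, one can construct targets $\y_1,\dots,\y_J\in\mathbb Z^{4+h}$, two lists of probes $\x^\sigma_1,\dots,\x^\sigma_I\in\mathbb Z^{4+h}$ for $\sigma\in\{0,1\}$, and an integer $C_0$.
All are moderate, $I,J\le L(4H+2)$, and whenever $\|\bT\|\le\rho$,
\[
\Phi^\sigma(\bT):=\max_\phi\sum_{i=1}^I(\x_i^\sigma)^T
\begin{pmatrix}\mathbf{Id}_4&0\\0&\bT\end{pmatrix}\y_{\phi(i)}
=C_0+\kappa\|\bT\|^2-\min_{\br\in D^\sigma}E(\bT,\br).
\]
This remains true if vectors of norm at most $1/2$ are added at either end of the list of targets.
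The last $h$ coordinates of the probes and targets do not depend on $\rho$.
\end{lemma}

The difference between $\Phi^0$ and $\Phi^1$ will change DTW scores only by a tiny amount.
To amplify it, we let it decide between paths of very different lengths. Consider
\[
\A^0=\underbrace{\e_1\,(-\e_1,\e_1)^I}_{\text{head}}\ \underbrace{(\e_2,-\e_2)^P}_{\text{tail}},
\qquad
\B^0=(\e_1,\e_2)^P\,\e_2^{2P}.
\]
A path is \emph{long} if it has no diagonal move and makes all its $\B$-moves at the frames $\e_1$ of the head.
Long paths have length $6P+2I$.
They correspond to the maps $\phi$, where $\phi(i)$ is the row matched with the $i$th frame $-\e_1$.
The \emph{short} path matches the head with row 1, the $j$th frame of the tail with row $j$, and the last frame also with all remaining rows.
Its length is $4P+2I+1$.
With $\rho_0=\lambda^{-1/2}$, let
\[
\mathcal N=\big\{\M:\ \|\M\|\le\rho_0,\quad \min(M_{11},\,M_{21},\,-M_{22},\,M_{12}+M_{22})\ge1/100\big\}.
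\]

\begin{lemma}[Two kinds of paths]\label{lem:two}
Let $\rho_0\ge1$, $P\ge\max(I,100\rho_0)$ and $\M\in\mathcal N$.
If $\A$ and $\B$ are obtained from $\A^0$ and $\B^0$ by moving each frame by at most $10^{-4}/(\rho_0P^2)$, then every path of maximum score is long or short.
\end{lemma}

We can now assemble the learning instance.

\begin{theorem}[Main lower bound]\label{th:main}
Assume ETH. There is an absolute constant $c_*>0$ such that, for every fixed $d\ge7$ and $0<\lambda<1/(40d)$, no algorithm running in time $O(T^{c_*d^2\log T})$ distinguishes between the following cases:
\begin{enumerate}
\item[(i)] some $\M$ with $\|\M\|\le1$ has zero hinge loss on every example, so that $\mathcal R(\M)\le\lambda$;
\item[(ii)] $\mathcal R(\M)\ge1/(40d)$ for every $\M$.
\end{enumerate}
This holds with $\gamma=1/200$, $n=7$, $m<20d$, and frames whose entries have $O(\log^2T)$ bits.
\end{theorem}

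\begin{proof}
Apply Lemma~\ref{lem:assign} with $\rho=200\rho_0$, and place the probes and targets in coordinates $3,\dots,d$.
Let $P=C(I+J)$ for a large integer constant $C=C(d,\lambda)$.
We choose a small $\eta$, and then a much smaller $\delta$.
For a unit vector $\bu$ and $\bv\perp\bu$, let
\[
\bu[\bv]=\frac{(1-\|\bv\|^2/4)\,\bu+\bv}{1+\|\bv\|^2/4}.
\]
This is a unit vector within $\|\bv\|^2$ of $\bu+\bv$, and it is rational if $\bu$ and $\bv$ are.

\medskip\noindent\emph{Landmarks.}
Obtain $\B$ from $\B^0$ by replacing the last $J$ frames with $\e_2[\eta\y_1],\dots,\e_2[\eta\y_J]$, and the first $2(d-2)$ occurrences of $\e_2$ with the vectors $\e_2[\pm\eta\e_a/2]$, $3\le a\le d$.
The differences $\bb_j-\bb_{j'}$ with $j,j'<2P$ span $\mathbb R^d$.
Indeed, the difference of the two frames $\e_2[\pm\eta\e_a/2]$ gives $\e_a$, their mean minus an unchanged frame $\e_2$ gives $\e_2$, and $\e_1-\e_2$ is a difference as well.

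Let $\B'=\e_2^{P^3}$.
The landmarks are four copies of $\B$ with label $+1$ and three copies of $\B'$ with label $-1$.
An example $(\A,l)$ then has loss $[1-lf(\A)/0.035]_+$, where
\[
f(\A)=4K_\M(\A,\B)-3K_\M(\A,\B').
\]

\medskip\noindent\emph{Calibration examples.}
The following four examples confine $\M$ to $\mathcal N$. Here $\bu=-(3\e_1+4\e_2)/5$.
\begin{center}
\begin{tabular}{lcl}
\toprule
Series & Label & Value of $f$, up to $10^{-3}$, when $\|\M\|\le\rho_0$\\
\midrule
$\e_1$ & $+1$ & $M_{11}$\\
$\e_2$ & $+1$ & $M_{21}$\\
$\e_2\,(-\e_2)^{P^2}$ & $+1$ & $-4\min(M_{21},M_{22})-3|M_{22}|$\\
$\bu^{P^2}$ & $-1$ & $4\max(\bu^T\M\e_1,\bu^T\M\e_2)-3\bu^T\M\e_2$\\
\bottomrule
\end{tabular}
\end{center}
The first two values hold because the mean frame of $\B$ is $(\e_1+3\e_2)/4+O(\eta)$.
For the others, suppose that a run of $N$ equal frames in one series accounts for all but $O(N/P)$ frames of the two series.
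Let $x$ be the largest score of a cell involving that frame.
Every path has length $N+O(N/P)$, and the best score is $Nx+O(\rho_0N/P)$.
Hence the similarity is $x+O(\rho_0/P)$, with absolute constants in these estimates.

\medskip\noindent\emph{Test examples.}
Let $\sigma\in\{0,1\}$, and let $\psi$ be a linear form in $\M$ that does not involve the second row of $\M$.
Define $\A(\sigma,\psi)$ from $\A^0$ as follows.
The $i$th frame $-\e_1$ becomes $(-\e_1)[\delta\x_i^\sigma]$, and for $j<2P$ the $j$th tail frame $\pm\e_2$ becomes $(\pm\e_2)[\delta\z_j]$.
The vectors $\z_j\perp\e_2$ are chosen so that
\[
\sum_{j<2P}\z_j^T\M(\bb_{4P}-\bb_j)=\psi(\M)+\sum_i(\x_i^\sigma)^T\M\bb_1\qquad\text{for all }\M.
\]
By the spanning property, this is possible with at most $d$ nonzero $\z_j$.
Let $\Psi^\sigma(\M)=\max_\phi\sum_i(\x_i^\sigma)^T\M\bb_{\phi(i)}$.
Expanding the scores against $\B$ to first order in $\delta$ gives, for $\|\M\|\le\rho_0$,
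\begin{equation}\label{eq:switch}
\text{best long score}-\text{short score}
=\delta\big(\Psi^\sigma(\M)+\psi(\M)\big)-V(\M)+O(\delta^2).
\end{equation}
Here $V(\M)$ is the short score minus the common score of the long paths for the pair $(\A^0,\B)$.
It is linear in $\M$, does not depend on $\sigma$ or $\psi$, and satisfies
\begin{equation}\label{eq:V}
V(\M)=M_{11}+P(M_{21}-M_{11}-3M_{12}-3M_{22})+O(\eta).
\end{equation}

Write $\omega=M_{11}/2$. Call $\M$ \emph{structured} if its rows $3,\dots,d$ have the form
\[
\begin{pmatrix}0&0&\omega\,\mathbf{Id}_4&0\\0&0&0&\ast\end{pmatrix},
\]
where the first two columns are zero and $\ast$ is any $h\times h$ block.
This amounts to $10d-36$ equations $\ell(\M)=0$, each $\ell$ being an entry $M_{ab}$ or a difference $M_{aa}-M_{11}/2$.
Suppose that $\M$ is structured, with $\omega>0$ and last block $\omega\bT$, $\|\bT\|\le\rho$.
For small $\eta$, Lemma~\ref{lem:assign} gives
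\begin{equation}\label{eq:Psi}
|\Psi^\sigma(\M)-\omega\eta\,\Phi^\sigma(\bT)|\le\omega\eta/16 .
\end{equation}
Fix a moderate integer $\Gamma\ge d\sum_{\sigma,i}\|\x_i^\sigma\|$. The test examples are
\[
\A(1,\eta M_{11}/4)\ \text{ with label }-1,
\qquad
\A(0,\pm\Gamma\ell)\ \text{ with label }+1,\ \text{ for each }\ell\text{ and each sign}.
\]
In total $m=20d-67$, and all entries have $O(k^2)$ bits.
For $\M\in\mathcal N$, let $s>0$ be the best score for $(\A^0,\B^0)$.
Up to $10^{-3}$, every test example satisfies
\begin{equation}\label{eq:f}
f=4s/t-3M_{12},
\end{equation}
where $t$ is the length of the path selected against $\B$.
By Lemma~\ref{lem:two}, this path is long or short.

\medskip\noindent\emph{If the graph is 3-colorable, then (i) holds.}
Take $\bT$ from Lemma~\ref{lem:chain}(b), so that $\Phi^0(\bT)=\Phi^1(\bT)$.
Let $\M$ be structured with last block $\omega\bT$ and with
\[
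M_{11}=M_{12}=2/7,\qquad M_{22}=-1/7,\qquad M_{21}\in[5/7-1/P,\ 5/7].
\]
Then $\|\M\|^2\le39/49$ and $\M\in\mathcal N$.
The quantity $\Psi^\sigma+\psi$ is the same for all positive test examples.
By~\eqref{eq:Psi}, it is larger by at least $3\omega\eta/8$ for the negative one.
Neither value depends on $M_{21}$.
As $M_{21}$ crosses its interval, $V(\M)$ goes from $-5/7+O(\eta)$ to $2/7+O(\eta)$, by~\eqref{eq:V}.
We can therefore make $V(\M)/\delta$ the midpoint of the two values.

By~\eqref{eq:switch}, the positive test examples now take the short path and the negative one takes a long path.
The long paths of $(\A^0,\B^0)$ score $8P/7$ and the short one scores at most $2/7$ more, so $|s-8P/7|\le1$.
Thus, up to $2\cdot10^{-3}$, the value of $f$ is $2/7$ on the positive test examples and $-2/21$ on the negative one.
On the calibration examples it is $2/7$, $5/7$, $1/7$ and $-2/35$.
In every case $lf>0.035$, so all losses vanish.

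\medskip\noindent\emph{If the graph is not 3-colorable, then (ii) holds.}
Suppose that $\mathcal R(\M)<1/(40d)$.
Then $\|\M\|\le\rho_0$ and every loss is below $1/2$, so $lf>0.0175$ on every example.
The first two calibration examples give $M_{11},M_{21}>0.016$.
The third then gives $-M_{22}>0.016$.
The last value in the table is at least $\bu^T\M\e_2$, whence $3M_{12}+4M_{22}>0.08$.
It follows that $\M\in\mathcal N$.

By~\eqref{eq:f}, the signs of $f$ force the negative test example to take a long path and all the positive ones to take the short path.
Eliminating $V(\M)$ from~\eqref{eq:switch}, we obtain
\begin{equation}\label{eq:contra}
\Psi^0(\M)+\Gamma\max_\ell|\ell(\M)|-\Psi^1(\M)-\omega\eta/2\le O(\delta).
\end{equation}
Let $\M'$ be the structured matrix obtained by resetting the $10d-36$ constrained entries of $\M$.
Then $\|\M-\M'\|\le d\max_\ell|\ell(\M)|$.
Since $\omega\ge1/200$, the last block of $\M'$ is $\omega\bT$ with $\|\bT\|\le\rho$.
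The function $\Psi^\sigma$ is Lipschitz with constant $\sum_i\|\x_i^\sigma\|$.
By the choice of $\Gamma$, by~\eqref{eq:Psi} and by Lemma~\ref{lem:chain}(c), the left side of~\eqref{eq:contra} is at least
\[
\Psi^0(\M')-\Psi^1(\M')-\omega\eta/2\ \ge\ 3\omega\eta/8\ \ge\ 3\eta/1600 .
\]
This is a contradiction when $\delta$ is small.

\medskip\noindent\emph{Running time.}
Given a graph with $v$ vertices, take $k=\lceil\sqrt v/h\rceil$ and add isolated vertices.
The construction takes time $2^{O(\sqrt v)}$.
For large $k$ we have $k\le\log T\le C_1k$, where $C_1$ is an absolute constant.
Since $d\le7h$,
\[
T^{c_*d^2\log T}\le2^{(49c_*C_1^2+o(1))v}.
\]
An algorithm with $c_*=s_*/(50C_1^2)$ would therefore contradict ETH.
\end{proof}

As $\lambda$ can be any small constant, Theorem~\ref{th:main} excludes every constant approximation ratio for Problem~\eqref{eq:obj} within this time.
The obstacle is purely computational: the dimension, the margin, the accuracy and the number of series are all constants, and only the length grows.

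\section{Tightness and Other Normalizations}
\label{sec:tight}

We first check that the exponent in Theorem~\ref{th:main} has the right order.

\begin{theorem}[Upper bound]\label{th:upper}
A matrix with $\mathcal R(\M)\le\inf\mathcal R+\epsilon$ can be computed in time $(mnT)^{O(d^2\log T)}$ times a polynomial in the input size and $\log(1/\epsilon)$.
\end{theorem}

\begin{proof}
Compare partial paths first by score, omitting their first cell, and then by number of moves.
At stage $i$ we maintain a partition of $\mathbb R^{d\times d}$ into relatively open polyhedral cones.
For each cone, each example--landmark pair and all cells $u,v$, we store a path $\pi_i(u,v)$.
It is best, throughout the cone, among the paths from $u$ to $v$ with at most $2^i$ moves, if there are any.
Stage 0 needs a single cone.

At the next stage, the candidates for $\pi_{i+1}(u,v)$ are the at most $T^2$ concatenations $\pi_i(u,w)\pi_i(w,v)$.
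Within a cone, all comparisons are decided by the signs of $N\le mnT^8$ linear forms.
These have at most $(2N+1)^{d^2}$ sign patterns, which can be listed by adding one form at a time and using linear programming.
We split the cone accordingly.

After $\lceil\log 2T\rceil$ stages there are $(mnT)^{O(d^2\log T)}$ cones, and on each of them all similarities are linear in $\M$.
Minimizing the resulting convex objective over the closure of a cone is a convex quadratic program, solvable in polynomial time~\cite{ktk}.
We take the best of these solutions and move it slightly toward a point of its cone.
\end{proof}

One may try to escape Theorem~\ref{th:main} by using one of the continuous similarities
\begin{equation}\label{eq:variants}
\max_\pi\frac{\langle\M,\bS_\pi\rangle}{|\pi|}
\qquad\text{or}\qquad
\max_\pi\frac{\langle\M,\bS_\pi\rangle}{t_\A+t_\B-1},
\end{equation}
the first being the analogue of the normalized edit distance~\cite{mv}.
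Both are 1-Lipschitz in $\M$.
For fixed $d$, $\gamma$ and $\lambda$, a grid of $O(\epsilon^{-d^2})$ matrices then achieves accuracy $\epsilon$.
This search reaches the cost of Theorem~\ref{th:main} at $\epsilon=2^{-\Theta(\log^2T)}$, and we show that at this accuracy the cost is unavoidable.
The Frobenius regularizer now supplies the term $\kappa\|\bT\|^2$ of the energy, through the following lemma.

\begin{lemma}[Norm maximization]\label{lem:norm}
From the graph one can construct at most $L(4H+2)+9$ probes $\x_i\in\mathbb Q^{4+h}$, at most that many targets $\y_j\in\mathbb Q^{4+h}$, the last of which is zero, and a number $\vartheta$, all with $O(k^2)$ bits.
The quantity $\max_\phi\|\sum_i\x_i\y_{\phi(i)}^T\|^2$ is at least $\vartheta+1$ if the graph is 3-colorable, and at most $\vartheta-1$ otherwise.
\end{lemma}

\begin{theorem}[One example and one landmark]\label{th:pair}
Assume ETH, and let $m=n=\gamma=\lambda=1$.
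There is an absolute $c_*>0$ such that, for every fixed $d\ge7$ and a suitable constant $C_d$, the value $\inf\mathcal R$ cannot be approximated within $2^{-C_d\log^2T}$ in time $O(T^{c_*d^2\log T})$.
This holds for $K_\M$ and for both similarities in~\eqref{eq:variants}, with entries of $O(\log^2T)$ bits.
\end{theorem}

\begin{proof}
Place the vectors of Lemma~\ref{lem:norm} in coordinates $3,\dots,d$, and again denote their numbers by $I$ and $J$.
For $\bv\perp\e_2$ with $\|\bv\|\le2$, let $\operatorname{split}(\bv)$ be the two frames $\bv/2\pm\sqrt{1-\|\bv\|^2/4}\,\e_2$, whose sum is $\bv$.
For small $\delta$, give label $+1$ to both of
\begin{align*}
\A&=\e_1,\ \operatorname{split}(\delta\x_1-\e_1),\ \e_1,\ \dots,\ \operatorname{split}(\delta\x_I-\e_1),\ \e_1,\ \operatorname{split}\big(-\delta\textstyle\sum_i\x_i\big),\\
\B&=\e_1[\delta\y_1],\ \dots,\ \e_1[\delta\y_J].
\end{align*}
Call a path long if it has no diagonal move and makes all its $\B$-moves at frames $\e_1$ of $\A$.
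Long paths have the largest possible length, $t=t_\A+J-1$.

We claim that only long paths attain $\varrho=\max_\pi\|\bS_\pi\|/|\pi|$.
Set $\delta=0$ first.
The frames of $\A$ sum to $\e_1$.
A path with $j$ $\B$-moves thus has length $t_\A+j$, and $\bS_\pi=(\e_1+\sum\ba)\e_1^T$, where the sum is over the frames at which these moves occur.
Long paths have ratio $J/t$.
If $j<J-1$, the ratio is at most $(J-1)/(t-1)\le J/t-t^{-2}$.
If $j=J-1$ and the path is not long, one of the frames in the sum has $\|\e_1+\ba\|\le\sqrt2$, and the ratio is at most $(J-1/2)/t$.
These gaps persist for small $\delta$, which proves the claim.

Long paths correspond to the maps $\phi$. Since $\bb_J=\e_1$, they satisfy
\[
\bS_\pi=\e_1\bar\bb^T+\delta\sum_i\x_i(\bb_{\phi(i)}-\e_1)^T,\qquad\bar\bb=\sum_j\bb_j .
\]
The two terms occupy different rows of the matrix, so
\begin{equation}\label{eq:rho}
t^2\varrho^2=\|\bar\bb\|^2+\delta^4\max_\phi\Big\|\sum_i\x_i\y_{\phi(i)}^T\Big\|^2+O(\delta^5).
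\end{equation}
By stereographic projection, round the frames of $\A$ to rational unit vectors within $\delta^5$.
This preserves both the claim and~\eqref{eq:rho}.

All three similarities are at most $\varrho\|\M\|$, hence $\mathcal R(\M)\ge1-\varrho\|\M\|+\|\M\|^2\ge1-\varrho^2/4$.
Let $\M=\bS_\pi/(2t)$ for a path $\pi$ attaining $\varrho$.
The best score is at least $t\varrho^2/2$ and no path is longer than $t$, so all three similarities are at least $\varrho^2/2$.
As $\varrho\le1$, we get $\inf\mathcal R=1-\varrho^2/4$.
By~\eqref{eq:rho}, accuracy $\delta^4/(16t^2)$ decides 3-colorability.
The running time is analyzed as in Theorem~\ref{th:main}.
\end{proof}

\section{Conclusion and Perspectives}

The efficiency of SLTS depends on freezing the alignments.
Once they follow the learned matrix, the same objective requires time $T^{\Theta(d^2\log T)}$ under ETH, even at constant margin and accuracy.
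Our lower bounds are for the worst case, use frames of precision $O(\log^2T)$ bits, and concern the optimization of $\M$. They do not apply to learners that may output an arbitrary classifier.
It would be interesting to treat such learners, the dimensions $2\le d\le6$, and positive semi-definite matrices.

\appendix
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{\Alph{theorem}}
\section{Proofs of Lemmas}

The proof of Lemma~\ref{lem:chain} needs an auxiliary inequality.
It tests whether a function on a cube is affine, using a quadratic form that only couples consecutive vertices of a Gray code.

Let $z^1,\dots,z^{4^k}$ be the reflected Gray code on $\{0,1\}^{2k}$.
For every $i$ and every value of $(z_{i+1},\dots,z_{2k})$, exactly one of its steps flips coordinate $i$.
Let $\chi_i(z)=2z_i-1$, and let $\mathbb E$ denote the mean over the cube.
For $R,R^*:\{0,1\}^{2k}\to\{-H,\dots,H\}$, define
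\[
s_i=\begin{cases}2\,\mathbb E[\chi_iR]&i\le k,\\2\,\mathbb E[\chi_iR^*]&i>k,\end{cases}
\qquad\qquad p_{ij}=2\,\mathbb E[\chi_i\chi_jR^2]\quad(i\ne j).
\]
Let $p_{ii}$ be the mean of $(R^*(z^t)-R(z^{t+1}))^2$ over the steps that flip coordinate $i$.
With $\beta=4^{k+3}k^2H^2$ and $\beta_i=\beta^{2k+1-i}$, put
\[
F_1=\sum_{i\le k}\beta_is_i,\qquad F_2=\sum_{i>k}\beta_is_i,\qquad
Q=\sum_{\substack{i,j\le k\ \text{or}\\ i,j>k}}\beta_i\beta_jp_{ij}+W\sum_z(R(z)-R^*(z))^2 .
\]
These polynomials in the values of $R$ and $R^*$ have integer coefficients when $W$ is an integer.

\begin{lemma}[Gray code inequality]\label{lem:gray}
For a sufficiently large moderate integer $W$, the defect $\Delta=Q-F_1^2-F_2^2$ is zero if $R=R^*$ and this function is affine. Otherwise $\Delta\ge1$.
\end{lemma}

\begin{proof}
The terms of $\Delta$ not involving $W$ are moderate, so a large $W$ settles the case $R\ne R^*$.
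Let $R=R^*$. Then $\Delta=\sum\beta_i\beta_j(p_{ij}-s_is_j)$, over the same pairs as in $Q$.

Call direction $i$ regular if the increment of $R$ is the same along all edges of the cube in that direction.
In that case $R=s_i\chi_i/2+R'$ with $R'$ independent of $z_i$.
Thus $p_{ii}=s_i^2$, and $p_{ij}=2s_i\mathbb E[\chi_jR']=s_is_j$ for every $j\ne i$.
If $R$ is affine, all directions are regular and $\Delta=0$.

Otherwise, let $i$ be the first irregular direction. All terms with an index below $i$ vanish.
Moreover, $R$ is the sum of $\sum_{j<i}s_jz_j$ and a function of $z_i,\dots,z_{2k}$.
The increment in direction $i$ therefore depends only on $(z_{i+1},\dots,z_{2k})$, and the Gray code samples each value of this tuple once.
Hence $p_{ii}-s_i^2$ is the variance of a nonconstant integer function on $N'=2^{2k-i}$ points, which is at least $(N'-1)/N'^2\ge4^{-k}$.
There are at most $4k^2$ other terms, each of absolute value at most $8H^2\beta_i^2/\beta$.
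So $\Delta\ge\beta_i^24^{-k}/2>0$, and $\Delta$ is an integer.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Let $\mu,\nu$ range over the $h^2$ positions in $\bT$.
Split the vertices into groups $V_{\mu,i}$, $i\le k$, of size $k$.
Number the colorings of each group from $0$ to $N-1$, where $N=3^k$.
A coloring of $V_\mu=\bigcup_iV_{\mu,i}$ is then a string $u\in\{0,\dots,N-1\}^k$.
Its code $\langle u\rangle=\sum_i\beta^{k-i}u_i<\beta^k$ determines it.
Let $U=4^k$, $\alpha_1=U\beta^{k+1}$, $\alpha_2=UN\beta$ and $\theta_\mu=h\beta^k\Theta_\mu$.

For every ordered pair $(\mu,\nu)$, including $\mu=\nu$, take a separate pair of functions $(R,R^*)$, which we call a gadget.
List its variables as $R(z^1),R^*(z^1),R(z^2),R^*(z^2),\dots$, and concatenate the lists of all gadgets. Define
\[
E=\sum_{\mu,\nu}\Big((\alpha_1\theta_\mu-F_1^{\mu\nu})^2+(\alpha_2\theta_\nu-F_2^{\mu\nu})^2+\Delta^{\mu\nu}\Big).
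\]
On expansion, the squares of $F_1$ and $F_2$ cancel.
Each variable multiplies only one entry of $\bT$.
The form $Q$ couples only consecutive variables, through squared differences with positive weights.
Every $\Theta_\mu^2$ has the same coefficient.
So $E$ has the required form, and (a) follows from Lemma~\ref{lem:gray}.

The sets $D_t$ restrict every variable to $U\cdot\{0,\dots,kN^2\}$.
In gadget $(\mu,\nu)$ they also require, for $i,j\le k$,
\[
R(0)=0,\qquad R(\e_i)\in U\cdot\{0,\dots,N-1\},\qquad R(\e_{k+j})\in UN\cdot\{0,\dots,N-1\},
\]
and $R(\e_i+\e_{k+j})=U(a+Nb)$ for some compatible colorings $a$ of $V_{\mu,i}$ and $b$ of $V_{\nu,j}$.
Here compatible means that no edge $xy$ with $x\in V_{\mu,i}$ and $y\in V_{\nu,j}$ has $a(x)=b(y)$.
Two different constant colorings are compatible, so no $D_t$ is empty.

A gadget that obeys these restrictions has zero defect exactly when
\[
R(z)=R^*(z)=U\sum_{i\le k}(u_iz_i+Nv_iz_{k+i})
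\]
for colorings $u$ of $V_\mu$ and $v$ of $V_\nu$ such that all pairs $u_i,v_j$ are compatible.
Then $F_1=\alpha_1\langle u\rangle$ and $F_2=\alpha_2\langle v\rangle$.
Given a proper coloring, use it in all gadgets and let $\theta_\mu$ be its code on $V_\mu$.
Then $E=0$ and $|\Theta_\mu|\le1/h$, which proves (b).

For (c), fix $\bT$ and $\br\in D^1$. We find a point of $D^0$ whose energy is lower by at least 1.
Suppose first that some gadget has positive defect.
Its numbers $s_i$ are integers of absolute value at most $UkN^2=H/(2k)$.
Replacing both of its functions by $\sum_is_iz_i$ stays in $D^0$, preserves $F_1$ and $F_2$, and removes the defect.

Suppose now that all defects vanish.
If all the strings that describe the same set $V_\mu$ agreed, for every $\mu$, they would form a proper coloring.
So some $V_\mu$ is described by two strings $u\ne u'$.
Assume that $\langle u\rangle$ is at least as far from $\theta_\mu$ as $\langle u'\rangle$. Then
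\[
\Big(\theta_\mu-\frac{\langle u\rangle+\langle u'\rangle}2\Big)^2\le(\theta_\mu-\langle u\rangle)^2-\frac14 .
\]
Replace this occurrence of $u$ by $(u+u')/2$.
The gadget remains affine, bounded by $H$ and integer valued, as $U$ is even.
The energy drops by at least $\min(\alpha_1,\alpha_2)^2/4\ge1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:assign}]
The targets form $L$ blocks. Block $t$ lists, for $r=-H,\dots,H$ in increasing order,
\[
\Big((-1)^t\big(1,\ r,\ r^2,\ \mathbf 1[r\notin D_t]\big),\ \ r\,\e_{b_t}\Big).
\]
Set $c_0=c_L=0$. The probes include, for $t=1,\dots,L$, the \emph{gate}
\[
\Big((-1)^t\big(G,\ (4H+1)(c_t-c_{t-1}),\ -q_t-c_t-c_{t-1},\ -\sigma G'\big),\ \ 2w_t\e_{a_t}\Big).
\]
Between gates $t$ and $t+1$ we insert the \emph{links} $\big((-1)^tc_t(j,-2,0,0),\ \mathbf 0\big)$ for $j=2H,2H-1,\dots,-2H$.
Choose a moderate integer $G'$ larger than all values of $E$ with $\|\bT\|\le\rho$ and $\br\in D^0$.

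In the value of a map $\phi$, the coefficient of $G$ is $L$ if every gate goes to a block of its own parity.
Otherwise it is at most $L-1/2$, also in the presence of added targets.
The other terms are moderate and independent of $G$, so a large moderate $G$ forces the first case.
The blocks used by successive gates are then strictly increasing.
Hence gate $t$ goes to block $t$, where it selects a value $r_t$.

The link with parameter $j$ that follows gate $t$ earns either $c_t(j-2r)$ with $r\ge r_t$, in block $t$, or $c_t(2r-j)$ with $r\le r_{t+1}$, in block $t+1$.
Its best value is
\[
c_t\max(j-2r_t,\ 2r_{t+1}-j)=c_t\big(r_{t+1}-r_t+|j-r_t-r_{t+1}|\big).
\]
Links with large $j$ come first and prefer block $t$, so a nondecreasing map attains all these maxima together.
Their sum over $j$ is
\[
c_t\big((4H+1)(r_{t+1}-r_t)+(r_t+r_{t+1})^2+2H(2H+1)\big).
\]
Adding the gates, we obtain the total
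\[
C_0+\kappa\|\bT\|^2-E(\bT,\br)-\sigma G'\,|\{t:r_t\notin D_t\}|,
\qquad C_0=GL+2H(2H+1)\sum_tc_t .
\]
Maximizing over $\br\in D^0$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Let $c=1/100$.
Paths have at most $8P$ cells, so the perturbation changes each score by less than $c/(2P)$.
It suffices to show that, for $(\A^0,\B^0)$, a path that is neither long nor short scores at least $c/P$ below the maximum.

In the head, cells on a frame $\e_1$ score at least $c$ and cells on a frame $-\e_1$ score at most $-c$.
A diagonal move within the head can be replaced by two moves through a positive cell.
If there is no such diagonal move, the $\B$-moves at a frame $-\e_1$ can be postponed to the next frame.
Either change gains at least $c$, so we may assume that neither applies.
If the last cell of the head lies in row $j$, the head then scores $\sum_{l\le j}\e_1^T\M\bb_l$.
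The case $j=4P$ gives the long paths.
Define the \emph{excess} of a path as its score minus the score $\sum_{l\le4P}\e_1^T\M\bb_l$ of the long paths.

In row $l$, the scores of the tail cells alternate between $a_l$ and $-a_l$, where $a_l=M_{21}$ if $\bb_l=\e_1$ and $a_l=-M_{22}$ otherwise. In both cases $a_l\ge c$.
The tail cells of a path in that row thus sum to $a_l$, $0$ or $-a_l$.
They sum to $a_l$ only if the first and last of them are positive.
In row $j$, the tail cells, if any, begin with the frame $\e_2$, whose cell is positive only if $\bb_j=\e_1$.
Hence the excess is at most
\[
X(j)=\mathbf 1[\bb_j=\e_1]\,M_{21}+\sum_{l>j}\big(a_l-\e_1^T\M\bb_l\big).
\]
A summand with $\bb_l=\e_2$ equals $-M_{22}-M_{12}\le-c$. We distinguish four cases.
\begin{itemize}
\item For $j=1$, the short path has excess $X(1)$.
Any path with excess above $X(1)-c$ begins and ends its tail cells on positive cells in every row.
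It must then advance in the tail whenever it passes from row $l$ to row $l+1\le2P$.
This uses all $2P-1$ advances, so it is the short path.
\item For $2P\le j<4P$, we have $X(j)\le-c$.
\item On odd $j\le2P-1$, the function $X$ is affine, and $X(2P-1)\le\rho_0-(2P+1)c\le-c$.
So $X(j)\le\max(X(1),0)-c/P$ for odd $j\ge3$ in this range.
\item For even $j<2P$, we have $X(j)=X(j+1)-M_{11}$, and the previous bound applies.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
Take the probes $\x_i^1$ and the targets of Lemma~\ref{lem:assign}, and append a zero target.
In the matrix $\sum_i\x_i^1\y_{\phi(i)}^T$, let $a(\phi)$ be the trace of the first $4\times4$ block and $\bL(\phi)$ the last $h\times h$ block.
As $\bL(\phi)$ does not depend on $\rho$, we may assume $\rho\ge\|\bL(\phi)\|$ for all $\phi$.
Completing the square gives
\begin{equation}\label{eq:square}
\max_\phi\Big(a(\phi)+\frac{\|\bL(\phi)\|^2}{4\kappa}\Big)
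=\max_{\|\bT\|\le\rho}\big(\Phi^1(\bT)-\kappa\|\bT\|^2\big)=C_0-E^*,
\end{equation}
where $E^*$ is the minimum of $E$ over $\|\bT\|\le\rho$ and $\br\in D^1$.
By Lemma~\ref{lem:chain}, $E^*=0$ if the graph is 3-colorable and $E^*\ge1$ otherwise.

Choose a large moderate integer $G''$, and then a small $\zeta$.
Multiply the first four coordinates of the probes by $\kappa\zeta$, and those of the targets by $\zeta$.
Prepend to both lists the eight \emph{anchors}
\[
\zeta^{-1}(-\e_4,\ \e_4,\ -\e_3,\ \e_3,\ -\e_2,\ \e_2,\ -\e_1,\ \e_1),
\]
and insert the \emph{separator} $-\zeta G''\e_1$ as the ninth probe.
Let $\Z=\sum_i\x_i\y_{\phi(i)}^T$ for the new lists.

In the coefficient of $\zeta^{-2}$ in $\Z$, each of the first four rows is a difference of two vectors from $\{0,\pm\e_1,\dots,\pm\e_4\}$, and the other rows vanish.
Such a difference has squared norm 4 if the two vectors are nonzero and opposite, and at most 2 otherwise.
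By monotonicity, all four rows reach 4 only if $\phi(i)=i$ for $i\le8$.
In all other cases $\|\Z\|^2\le14\zeta^{-4}+O(\zeta^{-3})$.

Assume then that the anchors are matched identically, and so contribute $2\zeta^{-2}\mathbf{Id}_4$.
If the separator goes to the eighth target, it adds $-G''$ to $Z_{11}$.
The later probes contribute $O(1)$ to the first block and $O(\zeta^{-1})$ elsewhere, with factors independent of $G''$.
For large $G''$ this gives $\|\Z\|^2\le16\zeta^{-4}-\zeta^{-2}+O(1)$.

Otherwise, no later probe uses an anchor, and
\[
\|\Z\|^2\le16\zeta^{-4}+4G''+4\kappa\,a(\phi)+\|\bL(\phi)\|^2+O(\zeta^2).
\]
Equality holds when the separator goes to the first target of block 1, which leaves the later probes unconstrained.
By~\eqref{eq:square}, the maximum of $\|\Z\|^2$ is therefore $16\zeta^{-4}+4G''+4\kappa(C_0-E^*)+O(\zeta^2)$.
The lemma follows with $\vartheta=16\zeta^{-4}+4G''+4\kappa C_0-2$.
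\end{proof}

\end{document}
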